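# A Cube-Root Law for Stored State in Client-Reshuffling-Based Federated Learning with One Local Solve per Visit

Claude

*Autonomous unpublished manuscript*

## Abstract

Under client reshuffling, each of $n$ clients participates once per meta-epoch of $R$ rounds. Methods such as FedCDR counter data heterogeneity by storing vectors on every client. We determine how much speed such state can buy on $L$-smooth nonconvex losses with initial gap $\Delta$. We consider methods that make one inexact local solve per participation: any number of gradient steps, with an optional proximal term and control variate, returning the endpoint. Suppose that $Md$ bits survive between meta-epochs, the dimension $d$ is sufficiently large, and the heterogeneity may reach $\sqrt n\,\epsilon$. We prove that finding an $\epsilon$-stationary point takes $\tilde\Omega(L\Delta/(\epsilon^2M^{1/3}))$ meta-epochs. A simple algorithm matches this up to logarithms for $M$ between a logarithmic threshold and $\min\{n^{3/4},R^3\}$. In this range a $J$-fold speedup costs about $J^3$ stored vectors. If each permutation is announced one meta-epoch early, $O(J)$ vectors suffice.

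## 1 Introduction

Federated learning (FL) must cope with clients whose data differ and who are rarely available. Client reshuffling (Malinovsky et al., 2023a) organizes their participation. Each meta-epoch begins with a fresh random permutation of the $n$ clients, which is then served in $R$ cohorts.

The paper *Mitigating Data Heterogeneity Effect in Client-Reshuffling-Based Federated Learning* proposes FedCDR, a Douglas–Rachford method for this protocol. A participating client solves one proximal subproblem inexactly and keeps local vectors until its next turn. The stated guarantee is $O(K)$ meta-epochs, where $K=L\Delta/\epsilon^2$, with no heterogeneity term.

That guarantee does not explain what the $\Theta(n)$ stored vectors are worth. Gradient descent also takes $O(K)$ meta-epochs at any heterogeneity, with $O(1)$ vectors, by freezing the model for a whole meta-epoch. The hope is that state lets the model make progress many times within one meta-epoch. Indeed, Table 13 of the FedCDR paper claims a round count that does not grow with $R$. This raises a question:

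> *How much state must a client-reshuffling-based method keep in order to be $J$ times faster than gradient descent on heterogeneous data?*

For methods with one local solve per participation, we answer it up to logarithms when $J\le\min\{n^{1/4},R,K\}$ and the dimension is large.

### 1.1 Our Main Contributions

**Lower Bound.** With $Md$ bits of state and heterogeneity $\sqrt n\,\epsilon$, such methods have speedup $\tilde O(M^{1/3})$ (Theorem 1). The encoding of the state is arbitrary. The method may know the whole current permutation, use unlimited memory within a meta-epoch, and take unlimited local steps.

**Matching Method.** Storing the gradients of $J^3$ random clients gives speedup $J$ (Theorem 2). Heterogeneity affects only the number of bits per stored coordinate.

**The Value of Advance Notice.** The same iterates need only $O(J)$ vectors if each permutation is known one meta-epoch early. The cubic cost therefore comes from committing the state before the next permutation is drawn.

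**Technical Novelty.** One stored vector can cancel the heterogeneity of an entire batch, so counting bits is not enough. We show that state written before a permutation is drawn cannot be aligned with that permutation's batches. The proof applies a matrix sampling inequality to posterior means, comparing the clients just served with those about to be served.

## 2 Related Work

**Federated Learning and Data Heterogeneity.** SCAFFOLD (Karimireddy et al., 2020), FedDR (Tran-Dinh et al., 2021) and FedCDR keep vectors for every client. Jhunjhunwala et al. (2022) reduce storage by clustering similar clients. For finite sums with free choice of components, the optimal number of gradients is $\Theta(n+\sqrt nK)$ (Fang et al., 2018; Peng et al., 2026). That result does not restrict memory.

**Federated Learning with Client Reshuffling.** Crawshaw & Liu (2024) obtain heterogeneity-resilient rates under periodic participation. For shuffled variance reduction on nonconvex sums, the best bound we know of in the literature is $O(K)$ passes (Malinovsky et al., 2023b; Medyakov et al., 2025, Table 1). Our algorithm is a subsampled form of nonconvex SVRG (Reddi et al., 2016) with the normalized steps of Fang et al. (2018).

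**Memory Lower Bounds.** Ryu (2020) and Malitsky & Tam (2023) show that a frugal resolvent splitting for $n$ monotone operators must carry $n-1$ vectors between passes. Their results concern fixed linear schemes and give no trade-off with speed. Marsden et al. (2022) and Menart et al. (2026) prove memory–query trade-offs for a single nonsmooth convex function.

**Techniques.** We use randomly rotated chains (Carmon et al., 2020), flat regions that hide future directions (Woodworth & Srebro, 2016), and smoothly gated noise (Arjevani et al., 2023). As in Peng et al. (2026), every component carries a weak signal. Lemma 3 is a variant of the sampling inequality of Rudelson (1999), proved by the method of Ahlswede & Winter (2002).

## 3 Preliminaries

We minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$, starting from $0$.

**Assumption 1.** Each $f_i$ is $L$-smooth, and $f(0)-\inf f\le\Delta$.

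**Assumption 2.** $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2$ for all $x$.

Throughout, $K=L\Delta/\epsilon^2\ge1$ and $\zeta\ge\epsilon$. Fix an input bound $B<\infty$ and an accuracy $\delta\in(0,1]$.

**Definition 1** (Local solve). A *call* to client $i$ specifies $z_0,y$ with $\|z_0\|,\|y\|/L\le B$, a weight $\mu\ge0$, a step size $0<\gamma\le1/(L+\mu)$, and an integer $E\ge1$. Let

$$z_{l+1}=z_l-\gamma\big(\nabla f_i(z_l)+\mu z_l-y\big),\qquad 0\le l<E.\tag{1}$$

The reply is any vector within $\delta\epsilon/L$ of $z_E$. Its error may depend on the instance and on the calls made so far.

Taking $E=1$ gives a gradient. Taking $\mu=1/\eta>L$ and $E$ large gives the inexact $\operatorname{prox}_{\eta f_i}$ of FedCDR. The full-gradient local updates of FedAvg, FedProx and SCAFFOLD also have this form.

**Definition 2** (Method with state $M$). The method begins each meta-epoch with a string of at most $Md$ bits, which represents all client and server state together. A fresh uniform permutation is drawn and shown to it. It makes at most one call to each client, in that order, and then writes the next string. After $T\ge1$ meta-epochs it outputs $\hat x$.

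Each decision is an arbitrary measurable function of the current string, the permutation, the meta-epoch index, the replies in this meta-epoch, and a random seed. We allow $M=\infty$.

**Definition 3** (Success). A method *succeeds* if $\Pr(\|\nabla f(\hat x)\|\le\epsilon)\ge2/3$ for every instance satisfying Assumptions 1–2 and every solver satisfying Definition 1.

By Markov's inequality, the FedCDR criterion $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$ implies success at accuracy $2\epsilon$. We write $\lesssim$ for inequalities up to absolute constants. A tilde hides powers of logarithms of $n$, $K$, $\zeta/\epsilon$ and $1/\delta$.

## 4 Algorithm

The method alternates between measuring the full gradient and taking $J$ steps. Only a few random clients, called *anchors*, remember their gradients.

---

**Algorithm 1** FedAnchor

1. Set $x_0=0$ and $r=\epsilon/(240L)$.
2. Repeat the following phase $\lceil2880K/J\rceil$ times.
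   - Draw a uniformly random set of $J^3$ anchors.
   - **First meta-epoch.** Each client computes $g_i\approx\nabla f_i(x_0)$. The server accumulates $\bar g=\frac1n\sum_ig_i$. Anchors keep $g_i$.
   - **Second meta-epoch.** Form $J$ consecutive blocks of $\lfloor R/J\rfloor$ rounds. For $s=0,\dots,J-1$, the anchors $\mathcal B_s$ in block $s$ compute $g_i'\approx\nabla f_i(x_s)$, and other clients make no call. Set
   $$v_s=\bar g+\frac1{|\mathcal B_s|}\sum_{i\in\mathcal B_s}(g_i'-g_i),\qquad x_{s+1}=x_s-r\frac{v_s}{\|v_s\|}.$$
   - Set $x_0\leftarrow x_J$.
3. Output a point $x_s$, with the phase and $s<J$ chosen uniformly at random.

---

Empty averages and $0/\|0\|$ are zero. The stored gradients are used only through the $J$ sums $\sum_{i\in\mathcal B_s}g_i$. If the second permutation is known during the first meta-epoch, the server can accumulate these sums directly.

## 5 Convergence Analysis

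We begin with the lower bound.

**Theorem 1.** *There are absolute constants $c,c',n_0>0$ with the following property. Let $n\ge n_0$, $\zeta\ge c'\epsilon$ and $M\in[1,\infty]$, and let $d$ be sufficiently large in terms of the other parameters. Every successful method with state $M$ satisfies*

$$T\ \ge\ \frac{c}{\log^2(nK/\delta)}\cdot\frac{K}{\min\{M,n\}^{1/3}+n\epsilon^2/\zeta^2}.\tag{2}$$

**Remark 1.** The proof is in Appendices A and B. The exponent arises as follows. The objective is a chain of stages, each worth about $A$ gradient steps. Entering a stage switches on new client-specific noise of size $A\epsilon$. The stage contains $A$ hidden directions, and finding each takes about $A^2$ usable replies. The state makes only about $M$ replies usable in a meta-epoch. Hence $A^3\approx M$.

**Theorem 2.** *Let $J$ be an integer with $1\le J\le\min\{n^{1/4},R\}$. Let $\delta\le10^{-3}$ and $B\ge(18K+n)\epsilon/L$. In every dimension, Algorithm 1 succeeds in $2\lceil2880K/J\rceil$ meta-epochs with state*

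$$M=O\big(J^3\log(2nK\zeta/\epsilon)\big).$$

*If each permutation is announced one meta-epoch early, $M=O(J\log(2nK\zeta/\epsilon))$ suffices.*

The proof is in Appendix C. Combining the theorems gives the trade-off.

**Corollary 1.** *Under the hypotheses of both theorems, let $\zeta\ge\sqrt n\,\epsilon$ and $J\le K$. The least state that permits $O(K/J)$ meta-epochs is $\tilde\Theta(J^3)$. With one meta-epoch of notice it is $\tilde O(J)$.*

Taking $T=O(K/R)$ in (2) gives the cost of removing the participation ratio.

**Corollary 2.** *Under the hypotheses of Theorem 1, let $\zeta\ge\sqrt n\,\epsilon$ and $K\ge R$. Success in $O(K)$ communication rounds requires $\min\{M,n\}=\tilde\Omega(R^3)$.*

**Remark 2.** When $R\le n^{1/4}$, Algorithm 1 with $J=R$ attains $O(K)$ rounds. When $R$ exceeds $n^{1/3}$ by more than logarithmic factors, no amount of state suffices. In particular, the $O(K)$ bound stated for FedCDR cannot hold in general as a count of communication rounds.

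## 6 Conclusion

Under client reshuffling, with one local solve per participation, the worst-case speedup on heterogeneous data is the cube root of the stored state, up to logarithms and in the range of Corollary 1. Extra local steps do not change the exponent. Drawing each permutation one meta-epoch earlier does.

**Limitations.** The single solve is essential: a client allowed two calls can recompute $g_i$, and Algorithm 1 then needs only $O(1)$ vectors. Theorem 1 uses worst-case solver errors, although $\delta$ enters only through a logarithm. It does not cover local momentum, and we give no polynomial bound on the required dimension. We do not determine the optimal rate for $M>\min\{n^{3/4},R^3\}$ or for small $\zeta$.

## References

- Ahlswede, Winter (2002). Strong converse for identification via quantum channels.
- Arjevani, Carmon, Duchi, Foster, Srebro, Woodworth (2023). Lower bounds for non-convex stochastic optimization.
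- Carmon, Duchi, Hinder, Sidford (2020). Lower bounds for finding stationary points I.
- Crawshaw, Liu (2024). Federated learning under periodic client participation and heterogeneous data. arXiv:2410.23131.
- Fang, Li, Lin, Zhang (2018). SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator.
- Jhunjhunwala, Sharma, Nagarkatti, Joshi (2022). FedVARP: Tackling the variance due to partial client participation in federated learning.
- Karimireddy et al. (2020). SCAFFOLD: Stochastic controlled averaging for federated learning.
- Malinovsky, Horváth, Burlachenko, Richtárik (2023a). Federated learning with regularized client participation. arXiv:2302.03662.
- Malinovsky, Sailanbayev, Richtárik (2023b). Random reshuffling with variance reduction: New analysis and better rates.
- Malitsky, Tam (2023). Resolvent splitting for sums of monotone operators with minimal lifting. arXiv:2108.02897.
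- Marsden, Sharan, Sidford, Valiant (2022). Efficient convex optimization requires superlinear memory.
- Medyakov et al. (2025). Variance reduction methods do not need to compute full gradients. arXiv:2502.14648.
- Menart, Nikolov, Shamir (2026). Stronger memory-query tradeoffs for convex optimization. arXiv:2607.24827.
- Peng, Tang, Jia (2026). Dense weak hiding. arXiv:2609.00045.
- Reddi, Hefny, Sra, Póczos, Smola (2016). Stochastic variance reduction for nonconvex optimization.
- Rudelson (1999). Random vectors in the isotropic position.
- Ryu (2020). Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting. arXiv:1802.07534.
- Tran-Dinh, Pham, Phan, Nguyen (2021). FedDR: Randomized Douglas–Rachford splitting algorithms for nonconvex federated composite optimization.
- Woodworth, Srebro (2016). Tight complexity bounds for optimizing composite objectives.

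# Appendix

In Appendices A and B, limits are taken as $d\to\infty$ with all other parameters fixed. "Bounded" and $O_*(\cdot)$ allow dependence on those parameters, but not on $d$ or on the method.

## A The Hard Instance

Fix a smooth nondecreasing function $\Psi$ equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[3/4,\infty)$. Let $\chi(t)=1-\Psi(4t)$. Fix a smooth $\varphi$ with $\varphi(t)=t$ on $[-4,4]$, $0\le\varphi'\le1$, $|\varphi|\le5$ and $|\varphi''|\lesssim1$. Choose a small absolute constant $\beta>0$, and then a large $n_0$.

The parameters are integers $Q\ge2$ and $A$, and a real $\zeta_0$, satisfying

$$80\le A\le\zeta_0\le\beta\sqrt n/8,\qquad A\le n^{1/3}.\tag{3}$$

There are $N=Q(A+1)$ *links*, divided into $Q$ consecutive *stages* of equal size. The first link $\kappa_k$ of stage $k$ is its *key* and has length $\ell_{\kappa_k}=A$. The other $A$ links are *short* and have length $\ell_j=1$.

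Draw independent vectors

$$w_j,\ \ e_{ik},\ \ c_i/\zeta_0\ \sim\ \mathcal N(0,\mathrm{Id}/d)\qquad(j\le N,\ i\le n,\ k\le Q).$$

Let $\mathcal E_0$ be the event that their Gram matrix is entrywise within $d^{-1/4}$ of the identity. Then $\Pr(\mathcal E_0)\to1$. Let $u_1,\dots,u_N$ be the Gram–Schmidt orthonormalization of $w_1,\dots,w_N$. On $\mathcal E_0$ we have $\|u_j-w_j\|=o(1)$.

Write $a_j=\langle u_j,x\rangle$, and let $P_j$ project onto $\{u_1,\dots,u_j\}^\perp$. Put $\Psi_j=\Psi(a_j/\ell_j)$ and $\Psi_0=1$. Let $\Theta_j=1$ for keys, and $\Theta_j=\Psi_{\kappa_k}$ for short links of stage $k$. With $\theta=\beta/(4\sqrt N)$, define

$$\psi_j(0)=0,\qquad\psi_j'(a)=\min\{2(a-\theta)_+,\ a_++\tfrac12,\ (2\ell_j-a)_+\},$$

$$H_j=\Psi_{j-1}\,\chi(\|P_{j-1}x\|^2)\,a_j,\qquad G_k=\Psi_{\kappa_k}\prod_{k'>k}(1-\Psi_{\kappa_{k'}}).$$

The losses are $f_i=F+q_i+\langle c_i,\cdot\rangle$, where

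$$F=\tfrac12\|x\|^2-\sum_j\Theta_j\big(\psi_j(a_j)+\beta H_j\big),\qquad q_i=A^2\sum_kG_k\,\varphi\big(\langle e_{ik},x\rangle/A\big).$$

Here $\psi_j$ creates a well at $a_j=\ell_j$, and $H_j$ points toward the next link. The term $q_i$ is the noise of the current stage, and $c_i$ masks the client's replies.

The support of $H_{j+1}$ lies in the closed set

$$D_j=\{a_j\ge\ell_j/2,\ \|P_jx\|^2\le3/16\},$$

with the first condition omitted for $j=0$. These sets are disjoint, because $x\in D_{j'}$ implies $\|P_jx\|\ge1/2$ for $j<j'$.

**Lemma 1.** *On $\mathcal E_0$, for large $d$:*

*(a) Each $f_i$ is $L_0$-smooth for an absolute constant $L_0\ge2$, and $\|\nabla f_i-\nabla f\|\lesssim\zeta_0$.*

*(b) If $\|\nabla f(x)\|\le\epsilon_0:=\beta/4$, then $\|x\|$ is bounded and $a_N\ge1/2$.*

*(c) $f(0)-\inf f\lesssim QA$.*

*Proof.* (a) Within a stage, the sum of the short $\psi_j$ has value $\lesssim A$, gradient norm $\lesssim\sqrt A$ and smoothness $2$. Its gate has first and second derivatives $\lesssim1/A$ and $\lesssim1/A^2$. Their product is therefore $O(1)$-smooth, and different stages use different coordinates. The functions $\Theta_jH_j$ have disjoint supports and $O(1)$ first and second derivatives. Thus $F$ is $O(1)$-smooth.

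For $q_i$, consider

$$\Phi(p,b)=\sum_k\varphi(b_k)\,\Psi(p_k)\prod_{k'>k}(1-\Psi(p_{k'})).$$

Toss independent coins with success probabilities $\Psi(p_k)$. Since $\Psi\ge0$ and $\Psi''$ is bounded, $(\Psi')^2\lesssim\Psi$. This gives two bounds:

- The squares of $\partial_{p_k}\Phi$, $\partial_{b_k}\Phi$ and $\partial_{p_k}\partial_{b_k}\Phi$ are $\lesssim\Pr(k\text{ is the last success})$.
- The square of a mixed derivative with indices $k<l$ is $\lesssim\Pr(k,l\text{ are the last two successes})$.

Each family of probabilities sums to at most one, and the diagonal Hessian entries are $O(1)$. Hence $\|\nabla\Phi\|,\|\nabla^2\Phi\|\lesssim1$. So $q_i$ is $O(1)$-smooth with $\|\nabla q_i\|\lesssim A\le\zeta_0$, which proves (a).

(b) Since $\nabla f(x)-x$ is bounded, so is $x$. Let $\bar q$ and $\bar c$ denote client averages. The estimate for $\nabla_p\Phi$ is proportional to $\max_k|\varphi(b_k)|$. Applying it to the averaged values of $\varphi$, and using $|\varphi(t)|\le|t|$, gives

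$$\|\nabla\bar q\|\lesssim\frac A{\sqrt n}+\max_k\frac1n\sum_i|\langle e_{ik},x\rangle|\lesssim\frac{A+\|P_Nx\|}{\sqrt n}.$$

Also $P_N\nabla F=hP_Nx$, where

$$h=1-2\beta\sum_j\Theta_j\Psi_{j-1}\chi'(\|P_{j-1}x\|^2)\,a_j\in[1/2,2].\tag{4}$$

So $\|P_Nx\|\le2\|\nabla F\|$. With $\|\bar c\|\le\beta/4$, (3) and $n\ge n_0$, we obtain $\|\nabla F\|\le0.6\beta$.

Let $F_0$ be $F$ without the terms $H_j$. Then $\|\nabla F_0\|\lesssim\beta$. As $a$ increases, $a-\psi_j'(a)$ equals successively

$$a,\qquad2\theta-a,\qquad-\tfrac12,\qquad2(a-\ell_j),\qquad a,$$

with breakpoints $\theta$, $\frac12+2\theta$, $\ell_j-\frac14$ and $2\ell_j$.

For a key, the gate adds a nonpositive term to $\partial_jF_0$, and only where this expression equals $-\frac12$. So each key is near $0$ or $A$, and each $\Theta_j$ is locally constant, equal to $0$ or $1$. Every link is then of one of two kinds:

- *On:* $\Theta_j=1$ and $|a_j-\ell_j|\le|\partial_jF_0|$.
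- *Off:* $|a_j|\le2\theta+|\partial_jF_0|$.

Let $j$ be the last link that is on, or $0$ if there is none. Suppose $j<N$. Then $\|P_jx\|\le2\theta\sqrt N+\|\nabla F_0\|<1/3$. Near $x$ we have $\Theta_{j+1}H_{j+1}=a_{j+1}$, and all other $H_l$ vanish. Thus $\partial_{j+1}F\le\theta-\beta\le-0.75\beta$, a contradiction. So link $N$ is on.

(c) We have $f(0)=0$ and $a^2/2-\psi_j(a)\ge-\ell_j/2$, so $F\ge-QA-\beta$. The function $f$ is coercive. By the proof of (b), its minimizer is bounded and has $\|P_Nx\|\le1$. There $|\bar q|+|\langle\bar c,x\rangle|\lesssim1$. ∎

## B Proof of Theorem 1

We work in the units of Lemma 1, where the reply tolerance is $\delta_0=\delta\epsilon_0/L_0$. We fix the method's seed. All estimates are uniform in it.

### B.1 An Inexact Solver with Finitely Many Records

For a short link $p$, let $f_i^{[p]}$ be $f_i$ with all links after $p$ and all later stages deleted. Substitute $\|P_jx\|^2=\|x\|^2-\sum_{l\le j}a_l^2$ and differentiate. This gives

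$$\nabla f_i^{[p]}(x)=hx+c_i+A\sum_kG_k\,\varphi'(\langle e_{ik},x\rangle/A)\,e_{ik}+\sum_{j\le p}s_ju_j,\tag{5}$$

with $h\in[1/2,2]$ as in (4). The variable $a_p$ occurs only in $\Theta_p(\psi_p+\beta H_p)$. If $k$ is the stage of $p$, then in the truncated function

$$|s_p|\le2\Theta_p=2G_k.\tag{6}$$

On $\mathcal E_0$, the *ideal solver* maintains a *frontier* $p$, initially $2$. Before each local step it checks whether $p<N$ and $z_l\in D_p$. While this holds, it declares $p$ *discovered at* $z_l$ and moves the frontier to the next short link. It then takes step (1) using $f_i^{[p]}$. Its iterates have the form

$$z_l=\xi z_0+\xi'y-\Gamma c_i-\sum_k\alpha_ke_{ik}+\sum_{j\le p}\sigma_ju_j.\tag{7}$$

A step multiplies every coefficient by $1-\gamma(\mu+h)\in[0,1-\gamma/2]$. It then adds $\gamma$ to $\xi'$ and $\Gamma$, adds $\gamma AG_k\varphi'$ to $\alpha_k$, and subtracts $\gamma s_j$ from $\sigma_j$. Hence

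$$0\le\Gamma\le2,\qquad0\le\alpha_k\le A\Gamma.$$

The iterates are bounded, because $\nabla f_i^{[p]}(x)-x$ is bounded. So all coefficients are bounded, whatever $E$, $\gamma$ and $\mu$ are.

To reply, the solver replaces $u_j$ by $w_j$ in (7) and rounds the coefficients:

- It rounds $\Gamma$ and $\alpha_k$ up to multiples of $\tau=\delta_0/(4\zeta_0+4Q)$.
- It rounds the others toward zero, on a sufficiently fine grid independent of $d$.

The total change is at most $\delta_0$ for large $d$. We round discovery points in the same way. A skipped call has all coefficients zero. Since $A$ is an integer, the rounded ratios $\alpha_k/\Gamma$, with $0/0=0$, lie in a fixed set $\mathcal G\subset[0,A]$ of size $\lesssim A/\tau^2$.

The *record* of a run lists its permutations, the discoveries in each call, and all rounded coefficients. The number of possible records is bounded.

Any record can be *replayed* by feeding the method the linear combinations that it lists. Every vector in the replay is a fixed function of the Gaussian vectors that have *occurred* so far, that is, those that have had a nonzero coefficient. Replaying the actual record reproduces the actual run.

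Summing second moments over records gives the following fact.

**(O)** Suppose that each record specifies boundedly many pairs $(v,Z)$. Here $v$ is bounded, and $Z$ is a centered Gaussian vector independent of $v$ with covariance $O_*(1/d)\mathrm{Id}$. Then $\mathbb E\max\langle v,Z\rangle^2=O_*(1/d)$, where the maximum is over all records and pairs.

Let $\mathcal E\subset\mathcal E_0$ be the event that all inputs $z_0,y$, and the normalized output $\hat x/\|\hat x\|$, have inner product at most $d^{-1/4}$ in absolute value with every $w_j$ and $e_{ik}$ that has not occurred in an earlier reply. By (O), $\Pr(\mathcal E)\to1$.

**Lemma 2.** *On $\mathcal E$, for large $d$:*

*(a) Every ideal reply satisfies Definition 1.*

*(b) Consider a call to client $i$ before which $e_{ik}$ has not occurred, and a short link $j$ of stage $k$. As long as $j$ is undiscovered, and also at its discovery point, $|\sigma_j|\le2\alpha_k/A$. Rounding preserves this inequality.*

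*(c) If $\|\nabla f(\hat x)\|\le\epsilon_0$, then $QA-1$ discoveries took place.*

*Proof.* (a) By (7), $|\langle u_j,z_l\rangle|=o(1)<\theta$ for every $j>p$. When a step is taken, $z_l\notin D_p$ or $p=N$. So $f_i=f_i^{[p]}$ near $z_l$, and the ideal iterates are the true ones.

(b) We have $\langle e_{ik},z_l\rangle=-\alpha_k+o(1)$ and $\alpha_k\le2A$. So the factor $\varphi'$ for stage $k$ equals $1$. While $p<j$, we have $\sigma_j=0$. While $p=j$, the increments of $\sigma_j$ and $\alpha_k$ satisfy the inequality by (6), and their common multiplier is nonnegative. Rounding can only decrease $|\sigma_j|$ and increase $\alpha_k$.

(c) Otherwise the frontier never reached $N$, so $w_N$ never occurred. This contradicts Lemma 1(b). ∎

Let $\Omega$ be the table that lists, for *every* sequence of $T$ permutations, the resulting record and whether $\mathcal E$ holds. Off $\mathcal E_0$, give $\Omega$ and all state strings a dummy value. Then $\Omega$ is a function of the Gaussian vectors, is independent of the permutations, and takes boundedly many values. Conditioning on $\Omega$ will account for all of the method's adaptive choices of coefficients.

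### B.2 Two Estimates

**Lemma 3.** *Let $2m$ symmetric $D\times D$ matrices $0\preceq Y_i\preceq\mathrm{Id}$ be grouped in pairs. Independently for each pair, put a uniformly chosen member in $I$ and the other in $I'$. Let $\rho\ge0$ be the least number with*

$$\sum_{i\in I}Y_i\preceq3\sum_{i\in I'}Y_i+\rho\,\mathrm{Id}.$$

*Then $\mathbb E\rho\le10\log(D+1)$.*

*Proof.* For a pair $\{a,b\}$, let $Z=(Y_{\rm in}-3Y_{\rm out})/10$, where "in" is the member placed in $I$. Then $\|Z\|\le1$ and $\mathbb EZ=-(Y_a+Y_b)/10$. Also $Z^2\preceq(2Y_{\rm in}+18Y_{\rm out})/100$, so $\mathbb EZ^2\preceq(Y_a+Y_b)/10$. Therefore

$$\mathbb Ee^Z\preceq\mathrm{Id}+\mathbb EZ+\mathbb EZ^2\preceq\mathrm{Id}.$$

Apply the Golden–Thompson inequality $\operatorname{tr}e^{S+Z}\le\operatorname{tr}(e^Se^Z)$ once per pair. It gives $\mathbb E\operatorname{tr}\exp(\sum Z)\le D$. So $\mathbb Ee^{\rho/10}\le D+1$, and Jensen's inequality finishes the proof. ∎

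We cut each meta-epoch into *windows*. Suppose a set $U$ of $n'\ge4$ clients remains, and let $m=\lfloor n'/4\rfloor$. The next window consists of the next $m$ clients, denoted $I$. Let $I'$ be the $m$ clients after them, and let $V=I\cup I'$. When at most three clients remain, they form a final window. There are $O(\log n)$ windows.

Fix a window other than the final one. Let $W$ be the string at the start of its meta-epoch, and write $X_i=(c_i,e_{i1},\dots,e_{iQ})$. Conditional expectations below are over the Gaussian vectors, with the permutations held fixed. For $i\in V$, a stage $k$ and $g\in\mathcal G$, define

$$\mathcal K_i=\sigma\big(\Omega,\ W,\ w_1,\dots,w_N,\ (X_{i'})_{i'\notin U},\ (X_{i'})_{i'\in V\setminus\{i\}}\big),$$

$$b_{ikg}=\mathbb E\big[e_{ik}\,\big|\,\mathcal K_i,\ (e_{ik'})_{k'\ne k},\ c_i+ge_{ik}\big],\qquad\bar b_i^{\,2}=\max_{k,g}\mathbb E\big[\|b_{ikg}\|^2\,\big|\,\Omega\big].$$

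These objects depend on the current permutation only through $U$ and $V$. This is where we use that $W$ is written before the permutation is drawn.

**Lemma 4.** *For large $d$,* $\ \mathbb E\big[\mathbf 1_{\mathcal E_0}\sum_{i\in V}\bar b_i^{\,2}\big]\lesssim\min\{M,n\}+mA^2/\zeta_0^2$.

*Proof.* On $\mathcal E_0$ we have $\bar b_i^{\,2}\le2$, which settles the case $M\ge n$. Suppose $M<n$.

Fix the earlier permutations and $U$, and let $i_1,\dots,i_{n'}$ be the random order of $U$. Average over this order the mutual information

$$\mathsf I\big(X_{i_t};\ \Omega,W\ \big|\ w,\ X_{U^c},\ X_{i_1},\dots,X_{i_{t-1}}\big),$$

and call the result $\mathsf I_t$. The $X_i$ and $w$ are independent, so $\mathsf I_t$ is nondecreasing in $t$. By the chain rule, $\sum_t\mathsf I_t$ is at most the entropy of $(\Omega,W)$, which is at most $Md+O_*(1)$. Since $2m\le n'/2$,

$$\mathbb E\sum_{i\in V}\mathsf I(X_i;\mathcal K_i)=2m\,\mathsf I_{2m}\le Md+O_*(1).\tag{8}$$

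Let $\iota_i$ be the conditional mean, given $\Omega$, of the relative entropy of the law of $X_i$ given $\mathcal K_i$ with respect to its prior. Its expectation is $\mathsf I(X_i;\mathcal K_i)$.

Put $o=c_i+ge_{ik}$. Under the prior, given $o$ and the other $e_{ik'}$, the vector $e_{ik}$ is Gaussian with mean $go/(\zeta_0^2+g^2)$ and covariance at most $\mathrm{Id}/d$. A law whose mean differs from this one by $t$ has relative entropy at least $d\|t\|^2/2$. The chain rule for relative entropy therefore gives, for every $k$ and $g$,

$$\mathbb E\Big[\Big\|b_{ikg}-\frac{go}{\zeta_0^2+g^2}\Big\|^2\,\Big|\,\Omega\Big]\le\frac{2\iota_i}d.$$

On $\mathcal E_0$ the subtracted vector has norm at most $4A/\zeta_0$. Thus $\bar b_i^{\,2}\le4\iota_i/d+32A^2/\zeta_0^2$. Sum over $V$ and use (8). ∎

### B.3 Progress Within a Window

A link is *fresh* for a window if its stage is later than the frontier's stage at the start of that window. A window has at most $A$ discoveries that are not fresh. A call is *quiet* if it contains no discovery.

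**Lemma 5.** *There is a function $\eta_0$ of the Gaussian vectors, with $\mathbb E\eta_0^2\to0$, such that the following holds on $\mathcal E$. Let a fresh link $j$ of stage $k$ be discovered in a window. Let $\tilde z$ be its rounded discovery point, and put $v_j=P_{j-1}\tilde z/\|P_{j-1}\tilde z\|$. Then*

$$\tfrac12\le-\sum_i\lambda_i\langle v_j,e_{ik}\rangle+\eta_0.\tag{9}$$

*The sum is over the quiet calls with frontier $j$, and the record determines numbers $|\lambda_i|\le2/A$. Moreover, $|\langle v_j,e_{ik}\rangle|\le\eta_0$ for every client $i$ outside the window.*

*Proof.* No vector of stage $k$ occurs before the window, and each client is called at most once in it. So Lemma 2(b) applies to stage $k$ in every call of the window.

For each call of the window up to the discovery, let $\lambda_i=\sigma_j/\alpha_k$, with $0/0=0$. Use the coefficients of $\tilde z$ for the discovering call, and those of the reply for the others.

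In the replay, $v_j$ depends on $w_j$ and these $e_{ik}$ only through the differences $e_{ik}-\lambda_iw_j$. The Gaussian vector

$$Z=w_j+\sum_i\lambda_ie_{ik}$$

is uncorrelated with each of these differences and with all the remaining Gaussian vectors. So $Z$ is independent of $v_j$. For $i$ outside the window, $e_{ik}$ has not occurred and is also independent of $v_j$. Let $\eta_0$ be the largest absolute value of these inner products over all records, and apply (O).

The unrounded discovery point lies in $D_j$, so $\langle v_j,w_j\rangle\ge0.6$. At most two calls with $\lambda_i\ne0$ are not quiet: the call that moved the frontier to $j$, and the call that discovered $j$. Together they contribute at most $8/A\le0.1$ to $|\langle v_j,Z\rangle|$. This proves (9). ∎

In a final window, the sum in (9) has absolute value at most $12/A$. So with probability $1-o(1)$ there are no fresh discoveries there.

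**Lemma 6.** *Let $\nu$ count the fresh discoveries in any other window, and let $\Lambda=\log(1+nN|\mathcal G|)$. For large $d$,*

$$\mathbb E[\nu\mathbf 1_{\mathcal E}]\lesssim1+\Lambda\Big(\frac{\min\{M,n\}}{A^2}+\frac m{\zeta_0^2}\Big).$$

*Proof.* Pair the $t$-th positions of $I$ and $I'$. Fix $\Omega$, with $\mathcal E_0$ holding. Fix everything about the permutations except the order within each pair. What remains are $m$ independent fair swaps.

*Step 1: operators that do not depend on the swaps.* Let $\mathcal H$ be the Hilbert space of random tuples $v=(v_1,\dots,v_N)$ of vectors in $\mathbb R^d$, with $\|v\|^2=\sum_j\mathbb E[\|v_j\|^2\mid\Omega]$. Let $\mathbf b_{ijg}\in\mathcal H$ have $b_{ikg}$ in slot $j$, where $k$ is the stage of $j$, and zero elsewhere. For $i\in V$, put

$$S_i=\sum_{j,g}\mathbf b_{ijg}\otimes\mathbf b_{ijg},\qquad Y_i=S_i(S_i+n^{-2}\mathrm{Id})^{-1}.$$

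These operators act on a common subspace of dimension at most $nN|\mathcal G|$, and $0\preceq Y_i\preceq\mathrm{Id}$. Let $\rho$ be as in Lemma 3. Its mean over the swaps is at most $10\Lambda$.

For $\mathbf b=\mathbf b_{ijg}$, the relation $\mathbf b\otimes\mathbf b\preceq S_i$ implies $\|\mathbf b-Y_i\mathbf b\|\le1/n$. Hence, for every $v\in\mathcal H$,

$$|\langle v,\mathbf b\rangle|\le\bar b_i\,\langle v,Y_iv\rangle^{1/2}+\|v\|/n.\tag{10}$$

*Step 2: the discovery vectors.* Now fix swaps for which $\mathcal E$ holds. This fixes the record. Let $v\in\mathcal H$ contain $v_j$ in the slot of each fresh discovery and zero elsewhere, so that $\|v\|^2=\nu$.

Replaying the current meta-epoch from $W$ shows that $v$ is a function of $W$, $w$, $X_{U^c}$ and $X_I$. Thus $v$ is $\mathcal K_i$-measurable for $i\in I'$. Put $\eta=\mathbb E[\eta_0^2\mid\Omega]^{1/2}$. By Lemma 5,

$$|\langle v,\mathbf b_{ijg}\rangle|=\big|\mathbb E[\langle v_j,e_{ik}\rangle\mid\Omega]\big|\le\eta\qquad(i\in I').$$

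Since $Y_i\preceq n^2S_i$, the definition of $\rho$ gives

$$\sum_{i\in I}\langle v,Y_iv\rangle\le\rho\nu+O_*(\eta^2).\tag{11}$$

*Step 3: counting.* Consider a quiet call to $i\in I$ with frontier $j$ in stage $k$. Given $W$, the tuple $v$ depends on $(c_i,e_{ik})$ only through $c_i+ge_{ik}$, where $g$ is the recorded ratio $\alpha_k/\Gamma$. Therefore

$$\mathbb E[\langle v_j,e_{ik}\rangle\mid\Omega]=\langle v,\mathbf b_{ijg}\rangle.$$

Sum (9) over the fresh discoveries and take the expectation given $\Omega$. Each client appears at most once. By (10), (11) and the Cauchy–Schwarz inequality,

$$\frac\nu2\le\frac{2\sqrt\nu}A\Big[\Big(\rho\sum_{i\in V}\bar b_i^{\,2}\Big)^{1/2}+1\Big]+O_*(\eta).$$

It follows that $\nu\lesssim1+\rho A^{-2}\sum_{i\in V}\bar b_i^{\,2}+O_*(\eta)$. Average over the swaps, on which the $\bar b_i$ do not depend. Then average over everything else and apply Lemma 4. ∎

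### B.4 Completing the Proof

Rescale the instance to

$$x\ \mapsto\ \frac{\epsilon^2L_0}{\epsilon_0^2L}\,f_i\Big(\frac{L\epsilon_0}{L_0\epsilon}\,x\Big).$$

This takes smoothness $L_0$ to $L$ and accuracy $\epsilon_0$ to $\epsilon$, and it preserves the form of (1). Let $M'=\min\{M,n\}$. For a small absolute constant $c_1$, choose

$$\zeta_0=\min\{c_1\zeta/\epsilon,\ \beta\sqrt n/8\},\qquad A=\max\big\{80,\lfloor\min\{\zeta_0,M'^{1/3}\}\rfloor\big\},\qquad Q=\lfloor c_1K/A\rfloor.$$

Condition (3) holds when $c'$ and $n_0$ are large. If $Q<2$ or $T>K$, then (2) is immediate. Otherwise Lemma 1 gives Assumptions 1–2 on $\mathcal E_0$, and $\Lambda\lesssim\log(nK/\delta)$.

Let the actual solver return the ideal reply when it satisfies Definition 1, and the exact endpoint otherwise. By Lemma 2(a), the actual and ideal runs agree on $\mathcal E$. By Lemma 2(c), a successful method has probability at least $2/3-o(1)$ of making $QA-1\gtrsim K$ discoveries with $\mathcal E$ holding.

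Sum Lemma 6 over the windows, and add $A$ per window for the discoveries that are not fresh. The expected number of discoveries on $\mathcal E$ in one meta-epoch is

$$\lesssim A\log n+\Lambda\Big(\frac{M'\log n}{A^2}+\frac n{\zeta_0^2}\Big)\lesssim\Lambda^2\Big(M'^{1/3}+\frac{n\epsilon^2}{\zeta^2}\Big).$$

Here we used $M'/A^2\lesssim M'^{1/3}+n/\zeta_0^2$ and $n/\zeta_0^2\lesssim1+n\epsilon^2/\zeta^2$. So $T$ times the right-hand side is $\gtrsim K$, which is (2). ∎

## C Proof of Theorem 2

**Storage.** A call with $E=1$, $\mu=0$, $y=0$ and $\gamma=1/L$ gives a gradient with error at most $\delta\epsilon$. Round each iterate to within $r/2$. Round stored gradients and running sums to within $10^{-4}\epsilon/n$ at each update. The total numerical error in $v_s$ is then at most $Lr$.

All iterates have norm at most $(18K+n)\epsilon/L$. We also have $\|\nabla f(0)\|\le\sqrt{2L\Delta}$ and $\|\nabla f_i-\nabla f\|\le\sqrt n\,\zeta$. A ball of radius $a$ has a $b$-net with at most $(1+2a/b)^d$ points. So each stored vector takes $O(d\log(2nK\zeta/\epsilon))$ bits.

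The algorithm holds $J^3+O(1)$ vectors, or $J+O(1)$ with advance notice. The anchors and the output index come from the seed.

**Gradient error.** The anchor set affects no call in the first meta-epoch of a phase. In their order of appearance in the second, the anchors therefore form a uniformly random sequence of distinct clients. This sequence is independent of the calls in earlier meta-epochs and of the positions that the anchors occupy.

Condition on those positions and on all calls and replies before block $s$. Then $x_s$ is fixed, and $\mathcal B_s$ is a uniform subset of the clients not yet used as anchors in this meta-epoch.

Put $d_i=\nabla f_i(x_s)-\nabla f_i(x_0)$, so that $\|d_i\|\le2LJr$. Excluding at most $J^3$ clients changes the mean of the $d_i$ by at most

$$2\cdot\frac{J^3}n\cdot2LJr\le4Lr.$$

The mean squared sampling error is at most $(2LJr)^2\cdot2/(|\mathcal B_s|+1)$, also when $\mathcal B_s$ is empty.

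A block has $m\ge n/(2J)$ positions, and $|\mathcal B_s|$ is hypergeometric. The identity $\binom at/(t+1)=\binom{a+1}{t+1}/(a+1)$ and Vandermonde's identity give

$$\mathbb E\frac1{|\mathcal B_s|+1}\le\frac{n+1}{(J^3+1)(m+1)}\le\frac2{J^2}.$$

So the expected sampling error is at most $4Lr$. Adding the bias and the numerical error,

$$\mathbb E\|v_s-\nabla f(x_s)\|\le9Lr.$$

**Descent.** Smoothness, together with the rounding of the iterate, gives

$$f(x_{s+1})\le f(x_s)-\frac r2\|\nabla f(x_s)\|+2r\|v_s-\nabla f(x_s)\|+2Lr^2.$$

Sum over all $S\ge2880K$ steps and take expectations:

$$\mathbb E\|\nabla f(\hat x)\|\le\frac{2\Delta}{rS}+40Lr\le\frac\epsilon3.$$

Markov's inequality shows that the method succeeds. ∎
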